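# RADOC: Radial Doubling Certificates and the Cost of Stopping in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of accelerated proximal gradient (APG) methods contain the distance to an unknown minimizer, so they do not say when to stop. We show that the radial rescaling step of RAPID [1], applied with the fixed factor 2 from a random start, removes this unknown. Our algorithm is given no bound on the distance to a solution, no strong convexity constant and no dual problem. On every composite convex problem in $\mathbb R^n$, the probability that it stops at a point that is not $\epsilon$-optimal is at most $\delta$. If all $\epsilon$-optimal points lie within an unknown distance $R$ of the start, it always stops within $O\big((1+R\sqrt{L/\epsilon})\log(n/\delta)\big)$ proximal gradient steps. We prove that in high dimension this is optimal among all randomized algorithms, including the logarithm. In contrast, every deterministic algorithm that never stops wrongly needs $\Omega(n)$ gradients, even on quadratics with a constant condition number.

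## 1 Introduction

APG methods are a standard tool for the problem

$$f^*=\inf_{x\in\mathbb R^n} f(x),\qquad f=f_1+f_2. \tag{1}$$

Here $f_1:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $L$ is known. The function $f_2$ is proper, closed and convex, and includes any constraints. Its proximity operator $\mathrm{prox}_{f_2/L}(v)=\arg\min_x\{f_2(x)+\frac L2\|x-v\|^2\}$ is available. Norms are Euclidean. We do not assume that the infimum is attained or finite. Alg. 1 recalls FISTA [2].

> **Algorithm 1: $\mathrm{APG}_N(w)$**
>
> Set $x_0=v_0=w$ and $\eta_0=1$. For $t=1,\dots,N$:
>
> - $x_t=\mathrm{prox}_{f_2/L}\big(v_{t-1}-\nabla f_1(v_{t-1})/L\big)$;
> - let $\eta_t\in(0,1)$ solve $(1-\eta_t)/\eta_t^2=1/\eta_{t-1}^2$;
> - $v_t=x_t+\eta_t(\eta_{t-1}^{-1}-1)(x_t-x_{t-1})$.
>
> Return $x_N$.

If a minimizer $x^*$ exists, then $f(x_N)-f^*\le 2L\|w-x^*\|^2/N^2$. In RAPID, Zhang and Saligrama [1] add a rescaling $x_t\mapsto\theta_tx_t$, which subtracts an observable quantity from this bound. The unknown distance to $x^*$ remains, so the user still cannot tell whether a prescribed accuracy has been reached. Existing stopping rules are mainly of two kinds.

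**(i) Tests of local progress.** The SVM experiments in [1] stop when the objective changes very little, and RAPID is reported not to have converged in one of the three settings. Another common test asks for a small gradient, which parameter-free methods can produce at the optimal rate [3]. Neither test bounds $f(x)-f^*$, because a convex function can descend very gently over a very long distance.

**(ii) Lower bounds from prior information.** Accuracy certificates [4] minimize an average of affine minorants of the objective. Recent work obtains them at accelerated rates [5] and from compressed gradients [6]. These constructions use a known bounded region or a suitable known regularizer to make the minimum finite. Likewise, the adaptive stopping rules of [7] use a known strong convexity constant. Without such information, a minorant with any nonzero slope gives only $f^*\ge-\infty$.

For quadratics, numerical linear algebra offers a third route. Extreme eigenvalues can be estimated from a random start with a logarithmic dependence on the dimension [8, 9], and random right-hand sides give error estimators for linear equations [10]. A general convex function has no fixed matrix to estimate, and its curvature near an iterate need not persist elsewhere. We ask whether a reliable stopping rule is nevertheless possible from convexity alone, and at what cost.

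### 1.1 Our Contributions

For a point $c$, let

$$R_\epsilon(c)=\sup\{\|x-c\|: f(x)\le f^*+\epsilon\},$$

with $R_\epsilon(c)=\infty$ if $f^*=-\infty$. This radius is finite exactly when the set of minimizers is nonempty and bounded. Our algorithms never know it.

First, we introduce the *Radial Doubling Certificate* (**RADOC**), which alternates APG with a doubling of the displacement from $c$. It stops wrongly with probability at most $\delta$ on every instance of (1), and it uses

$$O\Big(\big(1+R_\epsilon(c)\sqrt{L/\epsilon}\big)\log(n/\delta)\Big) \tag{2}$$

steps (Theorem 1). For example, if $f$ happens to be strongly convex with condition number $\kappa$ and $c$ is already $\epsilon$-optimal, the cost is $O(\sqrt\kappa\log(n/\delta))$ for every $\epsilon$. RADOC can be attached to any solver, and it extends to nonsmooth objectives. To our knowledge, it is the first stopping rule for (1) that needs no prior information about the solution and has only a logarithmic dependence on $n$.

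Second, we prove that every algorithm with this error guarantee needs

$$\Omega\Big(\min\Big\{n,\ \sqrt\kappa\,\log\frac{n}{\delta\sqrt\kappa}\Big\}\Big)$$

queries on some quadratic with condition number at most $\kappa$ (Theorem 2). This matches (2) whenever $\kappa$ exceeds an absolute constant, $\delta\le10^{-3}$, $\sqrt\kappa\le n^{0.99}$ and $\sqrt\kappa\log(n/\delta)\le n$. Earlier lower bounds with a factor $\log n$ concern eigenvectors, sampling and linear systems, and require $n$ to be a large power of $\sqrt\kappa$ [11, 12, 13]. Ours covers all $n\ge\sqrt\kappa$ and includes the dependence on $\delta$.

Third, taking $\delta=0$ gives an exponential separation. At a fixed condition number, reliable stopping costs $\Theta(\log n)$ gradients with randomization and $\Omega(n)$ without it. Finding an accurate point, without having to recognize it, has a cost independent of $n$.

The radial step comes from [1], the random start from [8, 9], and the conditional Wishart structure in the lower bound from [14]. Our new ingredients are an amplification inequality valid for all convex functions and an analysis of the likelihood ratio of a planted null vector.

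Section 2 describes the algorithm and Section 3 gives examples. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 Algorithms

**Definition 1 (Soundness).** An algorithm is *$(\epsilon,\delta)$-sound* on a class of problems if, for every $f$ in the class,

$$\Pr\big[\text{the algorithm stops and returns }\hat x\text{ with }f(\hat x)>f^*+\epsilon\big]\le\delta .$$

If $f^*=-\infty$, every stop counts as an error.

> **Algorithm 2: RADOC**
>
> **Input:** a center $c\in\mathbb R^n$, $L$, $\epsilon>0$ and $\delta\in(0,1/2]$.
>
> Draw $\xi$ uniformly from the unit sphere, and set $J=\lceil\log_2(\sqrt n/\delta)\rceil$.
>
> For $N=1,2,4,8,\dots$:
>
> - set $\rho=N\sqrt{\epsilon/(18L)}$ and $y_0^\pm=c\pm\rho\xi$;
> - for $j=1,\dots,J$ and both signs, set $y_j^\pm=\mathrm{APG}_N\big(c+2(y_{j-1}^\pm-c)\big)$;
> - if every $y_j^\pm$ lies within distance $\rho$ of $c$, stop. Return the point $\hat x$ of smallest objective value among the iterates $x_t$, $t\ge1$, of these APG runs.

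Each stage has four steps:

- **Step 1:** Move away from the center in a random direction.
- **Step 2:** ***Double the displacement from the center.*** This is the rescaling of RAPID with origin $c$ and $\theta=2$. It may increase the objective or leave the feasible set.
- **Step 3:** Run APG from the rescaled point. Steps 2 and 3 are performed $J$ times.
- **Step 4:** ***Stop if every run ended within distance $\rho$ of the center.***

To see why this works, suppose that some point $u$ is much better than all the iterates. Step 2 doubles the component of the displacement along $u-c$. Step 3 moves closer to $u$, so it cannot undo the doubling while ending near $c$. A component of relative size $\delta/\sqrt n$ therefore forces an escape from the ball within $J$ rounds, however far away $u$ is.

A *step* means one gradient, one proximity operation and one objective value. The algorithm stores a constant number of vectors.

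## 3 Examples

This section illustrates the guarantees of Section 4. We report no experiments.

### 3.1 Linear Regression

Let $f_1(x)=\frac12\|Ax-y\|^2$ and $L=\|A\|^2$.

**(i) Full column rank.** For any $f_2$ and any $\epsilon$-optimal center, RADOC stops in $O(\mathrm{cond}(A)\log(n/\delta))$ steps. This is the order of cost for estimating $\sigma_{\min}(A)$ by randomized Lanczos [9].

**(ii) Nonnegative least squares.** Let $f_2$ be the indicator of $\{x\ge0\}$, and let $A$ have more columns than rows. The domain is unbounded and the smallest Hessian eigenvalue is zero. Nevertheless, $R_\epsilon(c)$ is finite whenever $Ax=0$ has no nonzero solution $x\ge0$. RADOC then stops within the bound (2), without having to check this condition.

### 3.2 Linear Classification

**(i) Logistic loss.** The function $\sum_i\log(1+e^{-y_ia_i^Tx})$ is not strongly convex, and a feasible point of its dual must satisfy $n$ linear equations exactly. Its sublevel sets are bounded if no $x\ne0$ satisfies $y_ia_i^Tx\ge0$ for all $i$. In that case (2) applies. RADOC remains sound when the data are separable and no minimizer exists.

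**(ii) Hinge loss.** The same condition makes the sublevel sets of the unregularized hinge loss bounded. This problem is covered by Corollary 3.

## 4 Algorithm Analysis

### 4.1 Upper Bounds

The first lemma follows from the standard APG potential [2, 15]. We include the proof because we need arbitrary comparison points and possibly infeasible starts.

**Lemma 1 (APG Inequalities).** *There is a number $\Lambda\ge N^2/(8L)$, depending only on $N$ and $L$, such that for all $w\in\mathbb R^n$ and $u\in\operatorname{dom}f$, Alg. 1 satisfies*

$$f(x_N)-f(u)\le \frac{2L}{N^2}\|w-u\|^2, \tag{3}$$

$$\tfrac12\|x_N-u\|^2+\Lambda\Big(\min_{1\le t\le N}f(x_t)-f(u)\Big)\le\tfrac12\|w-u\|^2. \tag{4}$$

*Proof.* Put $A_0=0$, $A_t=1/(L\eta_{t-1}^2)$, $z_0=w$ and $z_t=x_{t-1}+\eta_{t-1}^{-1}(x_t-x_{t-1})$. With $\eta=\eta_{t-1}$,

$$A_{t-1}=(1-\eta)A_t,\qquad v_{t-1}=(1-\eta)x_{t-1}+\eta z_{t-1},\qquad x_t=(1-\eta)x_{t-1}+\eta z_t .$$

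A proximal gradient step satisfies $f(x_t)\le f(p)+\frac L2(\|p-v_{t-1}\|^2-\|p-x_t\|^2)$ for every $p$ [2, Lemma 2.3]. Take $p=(1-\eta)x_{t-1}+\eta u$, use convexity, multiply by $A_t$ and telescope. The value $f(x_0)$ does not appear, since $\eta_0=1$. We obtain

$$A_t\big(f(x_t)-f(u)\big)+\tfrac12\|z_t-u\|^2\le\tfrac12\|w-u\|^2\qquad(t\ge1). \tag{5}$$

Since $\eta_t\le2/(t+2)$, we have $A_N\ge N^2/(4L)$, which gives (3).

The identities above also give $x_N=\sum_t\omega_tz_t$ with weights $\omega_t=(A_t-A_{t-1})/A_N$. Averaging (5) with these weights proves (4) for

$$\Lambda=\sum_t\omega_tA_t\ \ge\ \sum_t\frac{A_t^2-A_{t-1}^2}{2A_N}=\frac{A_N}2. \qquad\square$$

**Lemma 2 (Radial Amplification).** *Let $y_0,\dots,y_J$ lie within distance $\rho$ of $c$. Let $u\in\operatorname{dom}f$ and $\ell\in\mathbb R$, and suppose that for $j=1,\dots,J$,*

$$\tfrac12\|y_j-u\|^2+\Lambda\big(\ell-f(u)\big)\le\tfrac12\|c+2(y_{j-1}-c)-u\|^2 . \tag{6}$$

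*Then*

$$(2^J-1)\big[\Lambda(\ell-f(u))-2\rho^2\big]\le\rho\|u-c\|-2^J\langle y_0-c,\,u-c\rangle . \tag{7}$$

*Proof.* Translate so that $c=0$, and let $h=\Lambda(\ell-f(u))-2\rho^2$. When (6) is expanded, the terms $\frac12\|u\|^2$ cancel:

$$\langle y_j,u\rangle\ge2\langle y_{j-1},u\rangle+\Lambda(\ell-f(u))+\tfrac12\|y_j\|^2-2\|y_{j-1}\|^2\ge2\langle y_{j-1},u\rangle+h .$$

Hence $\rho\|u\|\ge\langle y_J,u\rangle\ge2^J\langle y_0,u\rangle+(2^J-1)h$. $\square$

**Theorem 1.** *For every center $c$, Alg. 2 is $(\epsilon,\delta)$-sound on all problems (1). If $R_\epsilon(c)<\infty$, then for every value of $\xi$ it stops after at most*

$$\big(4+34R_\epsilon(c)\sqrt{L/\epsilon}\big)\,\big\lceil\log_2(\sqrt n/\delta)\big\rceil$$

*steps.*

*Proof. Soundness.* Fix $u\in\operatorname{dom}f$, and let $\mathcal B_u$ be the event

$$|\langle\xi,u-c\rangle|<2^{-J}\|u-c\|.$$

A coordinate of a uniform unit vector satisfies $\Pr(|\xi_1|<s)\le s\sqrt n$ for $0<s\le1$. Indeed, its density is at most $\sqrt{n/(2\pi)}$ for $n\ge3$, and the cases $n=1,2$ are immediate. Thus $\Pr(\mathcal B_u)\le\delta$.

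Suppose that $\mathcal B_u$ does not occur and that the algorithm stops, at any stage. By (4), both sequences $y^\pm$ satisfy (6) with $\ell=f(\hat x)$. For one of the two signs, the right side of (7) is nonpositive. Therefore

$$f(\hat x)-f(u)\le2\rho^2/\Lambda\le 8\epsilon/9 .$$

Now fix a deterministic sequence $u_k\in\operatorname{dom}f$ with $f(u_k)\to f^*$. If the algorithm stops wrongly, then $f(\hat x)>f(u_k)+\epsilon$ for all large $k$, so $\mathcal B_{u_k}$ occurs for all large $k$. By Fatou's lemma, this has probability at most $\delta$.

*Number of steps.* If $R_\epsilon(c)<\infty$, a minimizer $x^*$ exists. Consider a stage with $\rho\ge R_\epsilon(c)$. If $\|y_{j-1}^\pm-c\|\le\rho$, the next APG run starts within distance $3\rho$ of $x^*$. By (3),

$$f(y_j^\pm)-f^*\le18L\rho^2/N^2=\epsilon,$$

so $\|y_j^\pm-c\|\le R_\epsilon(c)\le\rho$. By induction, the algorithm stops at this stage. The last value of $N$ is therefore at most $\max\{1,2R_\epsilon(c)\sqrt{18L/\epsilon}\}$, and all stages together use at most $4JN$ steps. $\square$

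Let $D_\epsilon$ be the diameter of $\{f\le f^*+\epsilon\}$, assumed finite in the next corollary, and put $N_\epsilon=1+D_\epsilon\sqrt{L/\epsilon}$. If $c$ is $\epsilon$-optimal, then $R_\epsilon(c)\le D_\epsilon$. If $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, then $N_\epsilon\le1+\sqrt{8L/\mu}$.

**Corollary 1 (Any Solver).** *Suppose that a solver holds a point $\bar x_t$ after $t$ steps, and that $\bar x_t$ is $\epsilon$-optimal for all $t\ge T_\epsilon$, where $T_\epsilon$ is unknown. The solver can be given a stopping rule that is $(\epsilon,\delta)$-sound on all problems (1), with total cost*

$$O\Big(T_\epsilon+N_\epsilon\big[\log(n/\delta)+\log\log(3N_\epsilon)\big]\Big).$$

*Proof.* For $k=1,2,\dots$, advance the solver to step $2^k$. Then run Alg. 2 for at most $2^k$ steps, with center $\bar x_{2^k}$, fresh randomness and error probability $\delta/(k(k+1))$. Return the first output obtained. Soundness follows from a union bound.

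By Theorem 1, an output is obtained once $2^k\ge T_\epsilon$ and $2^k\ge34N_\epsilon\lceil\log_2(k(k+1)\sqrt n/\delta)\rceil$. The cost up to that point is $O(2^k)$, which gives the claim. $\square$

If a crude bound on the distance to a solution is known, randomness is unnecessary, and that bound enters only through its logarithm.

**Corollary 2 (Known Radius).** *Given $R_0>0$ such that some minimizer satisfies $\|x^*-c\|\le R_0$, a deterministic variant of Alg. 2 never stops wrongly. If $0<R_\epsilon(c)<\infty$, it stops within $O\big((1+R_\epsilon(c)\sqrt{L/\epsilon})\log(2+R_0/R_\epsilon(c))\big)$ steps.*

*Proof.* Use $\xi=0$ and, at each stage, $J=\lceil\log_2(1+4R_0/\rho)\rceil$. At a stop, (7) with $u=x^*$ gives $f(\hat x)-f^*\le9\rho^2/(4\Lambda)\le\epsilon$.

As before, the algorithm stops no later than the first stage $N^*$ with $\rho\ge R_\epsilon(c)$. Stage $N^*/2^i$ has $J\le1+i+\log_2(1+4R_0/R_\epsilon(c))$. Summing over $i$ proves the bound. $\square$

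**Corollary 3 (Nonsmooth Objectives).** *For convex $G$-Lipschitz functions on $\mathbb R^n$, with $G$ known, there is an $(\epsilon,\delta)$-sound algorithm using $O\big((1+G^2R_\epsilon(c)^2/\epsilon^2)\log(n/\delta)\big)$ values and subgradients.*

*Proof.* Replace $\mathrm{APG}_N(w)$, for $N=2,4,\dots$, by the average $y$ of the subgradient iterates $z_0=w,z_1,\dots,z_{N-1}$ with step size $a=\epsilon/(2G^2)$. Let $\hat x$ be the best of these iterates over the stage, and use $\rho^2=\epsilon a(N-1)/6$. The usual estimate is

$$\tfrac12\|z_t-u\|^2+a\sum_{i<t}\big(f(z_i)-\epsilon/4-f(u)\big)\le\tfrac12\|w-u\|^2 .$$

Averaging over $t=0,\dots,N-1$ gives (6) with $\Lambda=a(N-1)/2$ and $\ell=f(\hat x)-\epsilon/4$. The certified error is then $\epsilon/4+2\rho^2/\Lambda<\epsilon$. Taking $t=N$ shows that $f(y)-f^*\le\epsilon$ whenever $\|w-x^*\|\le3\rho$. Both parts of the proof of Theorem 1 now apply. $\square$

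### 4.2 Lower Bounds

We now take $f_2=0$ and

$$f(x)=\tfrac12x^TQx-b^Tx, \tag{8}$$

where $b\ne0$ is fixed and known. A query returns the value and gradient at any point, and the algorithm may compute freely between queries. We show that a well-conditioned random $Q$ cannot quickly be distinguished from a nearly singular one, for which $f^*$ is very negative.

Fix $\kappa$ with $131\le\sqrt\kappa\le n$, and set

$$\nu=\lceil131n/\sqrt\kappa\rceil,\qquad m=n+\nu,\qquad\gamma=\nu/n .$$

Then $131\le\nu\le n$ and $131/\sqrt\kappa\le\gamma\le132/\sqrt\kappa$. Let $H=X^TX$, where $X$ is an $m\times n$ standard Gaussian matrix, and let $Q=LH/(9m)$. We use the known estimates

$$\Pr(\|H\|>9m)\le e^{-m/2},\qquad \mathbb E\,\lambda_{\min}(H)^{-1/2}\le e\sqrt m/\nu, \tag{9}$$

from [16, Theorem II.13] and [17, Proposition 10.2]. By Markov's inequality, $\lambda_{\min}(Q)\ge L\gamma^2/(48e)^2\ge L/\kappa$ with probability at least $7/8$. Hence

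$$\Pr\big[(L/\kappa)I\preceq Q\preceq LI\big]\ge0.87 . \tag{10}$$

Fix an algorithm and an integer $1\le T\le n/12$. Follow the algorithm for at most $T-1$ queries, and query its output as well if it stops. Each query can be answered by one product with $H$. After orthogonalizing and padding the queries, we may assume that exactly $T$ products $Hq_1,\dots,Hq_T$ are observed, with adaptively chosen orthonormal $q_t$.

Let $\mathcal F_t$ be generated by the algorithm's random choices and the first $t$ products. Thus $q_t$ is $\mathcal F_{t-1}$-measurable. Put $U_t=\{q_1,\dots,q_t\}^\perp$ and $B=\kappa\|b\|^2/(2L)$, and define

$$\mathcal E=\{\text{the algorithm stops within }T-1\text{ queries and }f(\hat x)\ge-B\}\in\mathcal F_T .$$

The next lemma is the hidden Wishart property of [14], written one query at a time.

**Lemma 3 (Hidden Wishart).** *There are $\mathcal F_t$-measurable $\chi_t>0$ and $h_t\in U_t$ such that, with $r_t=q_t+h_t$,*

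$$H=\sum_{i\le t}\chi_i^2r_ir_i^T+H_t .$$

*Given $\mathcal F_{t-1}$, the variable $\chi_t$ has the chi distribution with $m-t+1$ degrees of freedom, and $\chi_th_t$ is an independent standard Gaussian vector in $U_t$. Given $\mathcal F_t$, the matrix $H_t$ is a standard Wishart matrix on $U_t$ with $m-t$ degrees of freedom.*

*Proof.* Start with $H_0=H$. Given $\mathcal F_{t-1}$, write $H_{t-1}=Z^TZ$, where $Z$ has $m-t+1$ independent standard Gaussian rows in $U_{t-1}$. Put $\chi_t=\|Zq_t\|$ and $p=Zq_t/\chi_t$, and let $\chi_th_t$ be the projection of $Z^Tp$ onto $U_t$.

Observing $Hq_t$ is equivalent to observing $H_{t-1}q_t=\chi_t^2r_t$. The remainder is $H_t=Z^T(I-pp^T)Z$. The restriction of $Z$ to $U_t$ is independent of $Zq_t$, so the claims follow from rotation invariance. $\square$

For $y\in U_t$, let $\iota_ty$ be the unique vector in $\mathbb R^n$ that projects to $y$ on $U_t$ and is orthogonal to $r_1,\dots,r_t$. Explicitly, $\iota_0$ is the identity and

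$$\iota_ty=\iota_{t-1}\big(y-\langle h_t,y\rangle q_t\big). \tag{11}$$

Let $\mu_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ be the mean of the chi distribution with $k$ degrees of freedom. Define

$$\Pi=\prod_{t=1}^T\frac{\chi_t}{\mu_{n-t}},\qquad\Psi=\mathbb E_w\|\iota_Tw\|^\nu,$$

where $\mathbb E_w$ averages only over a uniform unit vector $w\in U_T$. Note that $\Psi\ge1$.

**Lemma 4 (Planted Null Vector).** *If the algorithm is $(\epsilon,\delta)$-sound on the functions (8) with $0\prec Q\preceq LI$, then*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Psi/\Pi\big]\le\delta+e^{-n/2}.$$

*Proof.* Draw $u\in\mathbb R^n$ from a continuous radial density $\phi(\|u\|)$ with compact support away from the origin. For $\tau>0$, let $\Pr_\tau$ be the law under which, given $u$, the rows of $X$ are independent centered Gaussians with covariance $(I+\tau^2uu^T)^{-1}$.

This covariance is at most $I$, so $0\prec Q\preceq LI$ except with probability $e^{-m/2}$. As $\tau\to\infty$, we have $u^TQu\to0$ in probability. Hence $f^*\le-\langle b,u\rangle^2/(2u^TQu)$ tends to $-\infty$ in probability. When $f^*<-B-\epsilon$, the event $\mathcal E$ is a wrong stop. Soundness therefore gives

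$$\limsup_{\tau\to\infty}\ \Pr\nolimits_\tau(\mathcal E)\le\delta+e^{-n/2}. \tag{12}$$

Given $u$, the density of the new law with respect to the original one is $(1+\tau^2\|u\|^2)^{m/2}e^{-\tau^2u^THu/2}$. Write $y$ for the projection of $u$ onto $U_T$. By Lemma 3, given $\mathcal F_T$, the quantity $u^TH_Tu$ is $\|y\|^2$ times a chi-square variable with $m-T$ degrees of freedom. Thus $\Pr_\tau(\mathcal E)=\mathbb E[\mathbf 1_{\mathcal E}W_\tau]$, where

$$W_\tau=\int\phi(\|u\|)\,\frac{(1+\tau^2\|u\|^2)^{m/2}}{(1+\tau^2\|y\|^2)^{(m-T)/2}}\,\exp\Big(-\frac{\tau^2}2\sum_{t\le T}\chi_t^2\langle r_t,u\rangle^2\Big)\,du .$$

Change variables from $u$ to $(a,y)$, with $a_t=\tau\langle r_t,u\rangle$. This map is triangular, and $du=\tau^{-T}da\,dy$. For fixed $(a,y)$, we have $u\to\iota_Ty$ as $\tau\to\infty$. Fatou's lemma gives

$$\liminf_{\tau\to\infty}W_\tau\ge\frac{(2\pi)^{T/2}}{\prod_t\chi_t}\int_{U_T}\phi(\|\iota_Ty\|)\,\|\iota_Ty\|^m\,\|y\|^{T-m}\,dy .$$

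Write $y=sw$ with $\|w\|=1$. Since $\phi$ is a probability density on $\mathbb R^n$, the radial integral is

$$\|\iota_Tw\|^m\int_0^\infty\phi(s\|\iota_Tw\|)\,s^{n-1}ds=\frac{\|\iota_Tw\|^{\nu}}{|S^{n-1}|},$$

where $|S^{k-1}|=2\pi^{k/2}/\Gamma(k/2)$. Also,

$$(2\pi)^{T/2}\frac{|S^{n-T-1}|}{|S^{n-1}|}=\frac{2^{T/2}\,\Gamma(n/2)}{\Gamma((n-T)/2)}=\prod_{t=1}^T\mu_{n-t}.$$

Hence $\liminf W_\tau\ge\Psi/\Pi$. A second application of Fatou's lemma, together with (12), finishes the proof. $\square$

The trivial bound $\Psi\ge1$ will give the dependence on $\delta$. For the dependence on $n$, we show that $\Psi$ grows as fast as $\Pi$, whatever the queries are.

**Lemma 5 (Growth of $\Psi$).** *There is an absolute constant $c_0\in(0,1/64]$ with the following property. If $K=2(1+\gamma)^T$ satisfies $K^3\le c_0\nu$, then $\Psi\ge(1+\gamma)^{T/2}/5$ with probability at least $7/8$.*

*Proof.* Write $g=1+\gamma\le2$, and note that $\gamma T\le K/2$ and $K^2\le n$. Define a symmetric operator $M_t$ on $U_t$ and a scalar $Y_t$ by

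$$y^TM_ty=g\|y\|^2-\gamma\|\iota_ty\|^2,\qquad Y_t=g^t\det M_t .$$

Then $M_t\preceq I$, $M_0=I$ and $Y_0=1$.

*A recursion for $Y_t$.* Suppose that $M_{t-1}\succ0$, and let $\Sigma=M_{t-1}^{-1}$. Drop the index $t$ from $q_t,h_t,r_t$, and put

$$\sigma=q^T\Sigma q,\qquad\alpha=h^T\Sigma q,\qquad\beta=h^T\Sigma h .$$

By (11), $M_t=\tilde M-ghh^T$, where $\tilde M\succ0$ is the $U_t$-block of $(I-hq^T)M_{t-1}(I-qh^T)$. The latter matrix has determinant $\det M_{t-1}$ and inverse $(I+qh^T)\Sigma(I+hq^T)$. Block inversion gives

$$\det\tilde M=(r^T\Sigma r)\det M_{t-1},\qquad h^T\tilde M^{-1}h=\beta-\frac{(h^T\Sigma r)^2}{r^T\Sigma r}=\frac{\sigma\beta-\alpha^2}{r^T\Sigma r}.$$

Since $r^T\Sigma r=\sigma+2\alpha+\beta$, the matrix determinant lemma yields

$$\frac{Y_t}{Y_{t-1}}=g\big[\sigma+2\alpha+\beta-g(\sigma\beta-\alpha^2)\big]=(1+g\alpha)^2-(g\sigma-1)(g\beta-1). \tag{13}$$

Moreover, $M_t$ has at most one nonpositive eigenvalue, so $Y_t>0$ implies $M_t\succ0$.

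*Concentration of $Y_t$.* Let $t^*$ be the first time at which $|Y_t-1|>1/2$. If $t\le\min\{t^*,T\}$, then $\Sigma=I+E$ with $E\succeq0$, and

$$1+\operatorname{tr}E\le\det\Sigma=g^{t-1}/Y_{t-1}\le K. \tag{14}$$

In particular, $0\le g\sigma-1\le2K$. We also have $\alpha=h^TEq$ and $\beta=\|h\|^2+h^TEh$.

Condition on $\mathcal F_{t-1}$, which fixes $E$, $q$ and $\sigma$. By Lemma 3, $h$ is a standard Gaussian vector in $U_t$ divided by the independent variable $\chi_t$. Here $\mathbb E\chi_t^{-2}=1/(m-t-1)$ and $\mathbb E\chi_t^{-4}=1/((m-t-1)(m-t-3))$. With absolute implied constants, it follows that

$$\mathbb E\alpha=0,\qquad\mathbb E\alpha^2=O(K^2/n),\qquad\mathbb E\alpha^4=O(K^4/n^2),$$

$$\mathbb E\,h^TEh=O(K/n),\qquad\mathbb E(h^TEh)^2=O(K^2/n^2),$$

$$\big|g\,\mathbb E\|h\|^2-1\big|=\frac{|1-\gamma t|}{m-t-1}=O(K/n),\qquad\operatorname{Var}\|h\|^2=O(1/n).$$

By (13), the relative increment $\Delta=Y_t/Y_{t-1}-1$ satisfies $|\mathbb E\Delta|+\mathbb E\Delta^2=O(K^2/n)$. The conditional expected increase of $(Y_t-1)^2$ is therefore

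$$2(Y_{t-1}-1)Y_{t-1}\,\mathbb E\Delta+Y_{t-1}^2\,\mathbb E\Delta^2=O(K^2/n).$$

Summing up to $\min\{t^*,T\}$ and removing the conditioning gives

$$\Pr(t^*\le T)\le4\,\mathbb E\big(Y_{\min\{t^*,T\}}-1\big)^2=O(TK^2/n)=O(K^3/\nu).$$

This is at most $1/8$ if $c_0$ is small enough.

*From $Y_T$ to $\Psi$.* Fix a transcript with $t^*>T$. Then $M=M_T\succ0$ and $\det M\le\frac32g^{-T}$. As in (14), $\operatorname{tr}(M^{-1}-I)\le K$. For a unit vector $w\in U_T$, put $s=\|\iota_Tw\|^2-1\ge0$, so that $w^TMw=1-\gamma s$.

Let $y\sim N(0,M^{-1})$ in $U_T$. Its direction $w=y/\|y\|$ has density $(\det M)^{1/2}(w^TMw)^{-(n-T)/2}$ with respect to the uniform distribution. Therefore

$$\Psi=(\det M)^{-1/2}\,\mathbb E_y\big[(1+s)^{\nu/2}(1-\gamma s)^{(n-T)/2}\big].$$

We have $\gamma s=y^T(I-M)y/\|y\|^2$. The numerator is nonnegative with mean at most $K$, so it is at most $4K$ with probability at least $3/4$. The denominator stochastically dominates a chi-square variable with $n-T\ge11n/12$ degrees of freedom. By Chebyshev's inequality, it is at least $n/2$ with probability at least $3/4$.

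Thus $s\le8K/\nu\le1$ with probability at least $1/2$. On this event, Bernoulli's inequality gives $(1-\gamma s)^{1/\gamma}\ge1-s$, and hence

$$(1+s)^{\nu/2}(1-\gamma s)^{(n-T)/2}\ge(1-s^2)^{\nu/2}\ge1-32K^2/\nu\ge\tfrac12 .$$

It follows that $\Psi\ge\frac14(\frac23g^T)^{1/2}\ge g^{T/2}/5$. $\square$

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $131\le\sqrt\kappa\le n$, $0\le\delta\le10^{-3}$, $L,\epsilon>0$ and $b\ne0$. Suppose that a randomized algorithm is $(\epsilon,\delta)$-sound on the quadratics (8) with $0\prec Q\preceq LI$. Then there is a matrix $Q$ with $(L/\kappa)I\preceq Q\preceq LI$ on which, with probability at least $1/2$, the algorithm does not stop in fewer than*

$$c_1\min\Big\{n,\ \sqrt\kappa\,\ln\frac n{\delta\sqrt\kappa}\Big\}$$

*queries. For $\delta=0$, and in particular for sound deterministic algorithms, the bound is $c_1n$.*

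*Proof.* On the event in (10), we have $f\ge-B$ everywhere. If the algorithm stopped within $T-1$ queries with probability above $1/2$ for every such $Q$, then $\Pr(\mathcal E)\ge0.435$. We show that $\Pr(\mathcal E)<0.4$ for two choices of $T$.

We first bound $\mathbb E\Pi$. We have $\sqrt{k-1}\le\mu_k\le\sqrt k$, and for $t\le T\le n/12$,

$$\frac{m-t+1}{n-t-1}=1+\gamma+\frac{2+\gamma(t+1)}{n-t-1}\le(1+\gamma)\,e^{2(3+\gamma T)/n}.$$

Lemma 3 therefore gives

$$\mathbb E\Pi\le(1+\gamma)^{T/2}\,e^{T(3+\gamma T)/n}. \tag{15}$$

*Dependence on $\delta$.* Take

$$T=T_1=\Big\lfloor\min\Big\{\frac n{12},\frac{\ln(1/\delta)}{2\gamma}\Big\}\Big\rfloor\ge1 .$$

Since $3/n=3\gamma/\nu$ and $T/n\le1/12$, (15) gives $\mathbb E\Pi\le e^{\gamma T}$. As $\Psi\ge1$, we have $\Psi/\Pi\ge e^{-\gamma T}/8$ with probability at least $7/8$. By Lemma 4,

$$\Pr(\mathcal E)\le\tfrac18+8e^{\gamma T}(\delta+e^{-n/2})\le\tfrac18+8\big(\sqrt\delta+e^{-5n/12}\big)<0.4 .$$

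*Dependence on $n$.* Take

$$T=T_2=\Big\lfloor\frac{\ln(c_0\nu/8)}{3\gamma}\Big\rfloor,$$

provided that this is at least 1. Then $K^3\le c_0\nu$, and $T\le Kn/(2\nu)\le n/12$. The exponential factor in (15) is at most $e^{K^2/\nu}\le2$. Hence $\Pi\le16(1+\gamma)^{T/2}$ with probability at least $7/8$. Together with Lemma 5, this gives $\Psi/\Pi\ge1/80$ with probability at least $3/4$. By Lemma 4,

$$\Pr(\mathcal E)\le\tfrac14+80(\delta+e^{-n/2})<0.4 .$$

The conclusion thus holds with $\max\{T_1,T_2\}$ queries. If $\nu$ exceeds a large absolute constant, then $T_2=\Omega(\gamma^{-1}\ln\nu)$. Otherwise $\ln\nu=O(\ln(1/\delta))$. In both cases,

$$\max\{T_1,T_2\}=\Omega\big(\min\{n,\gamma^{-1}\ln(\nu/\delta)\}\big).$$

Finally, $\gamma^{-1}\ge\sqrt\kappa/132$ and $\nu\ge n/\sqrt\kappa$. $\square$

To compare the two theorems, choose $b$ so small that $B\le\epsilon$. The origin is then already $\epsilon$-optimal on the hard instance, and $R_\epsilon(0)\sqrt{L/\epsilon}\le\sqrt{8\kappa}$. RADOC stops in $O(\sqrt\kappa\log(n/\delta))$ steps. Theorem 2 matches this up to an absolute constant when $\sqrt\kappa\le n^{0.99}$ and $\sqrt\kappa\log(n/\delta)\le n$.

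The lower bound persists as $b\to0$, that is, as the minimizer approaches the starting point. The radius $R_\epsilon(c)$ in Theorem 1 therefore cannot be replaced by $\|c-x^*\|$.

## 5 Conclusion

Radial rescaling turns the APG error bound into a stopping rule. A random displacement is doubled and re-optimized $O(\log(n/\delta))$ times, and if it stays bounded, the best point seen is $\epsilon$-optimal except with probability $\delta$. The rule is sound on all composite convex problems, and it terminates whenever the set of minimizers is nonempty and bounded. Its cost for smooth problems is optimal in high dimension, while deterministic rules need a number of gradients at least proportional to the dimension. Our analysis assumes exact oracle answers, and we have not determined whether the logarithmic factor in the nonsmooth bound is optimal.
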